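\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\T}{\mathsf T}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bp}{\mathbf p}
\newcommand{\cA}{\mathcal A}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}

\title{Degree-Free Bounds for the Laplacian Spectrum\\ and Algebraic Connectivity Under Site Percolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study site percolation on an arbitrary $n$-vertex graph with edge weights in $[0,1]$ and positive, possibly unequal, survival probabilities. We show that, with high probability, the square root of every eigenvalue of a suitably augmented Laplacian lies within $O(\sqrt{\log n})$ of an explicit deterministic value. The error does not involve the degrees, and its order is optimal. For the algebraic connectivity we also prove a Chernoff bound whose exponent is asymptotically that of a binomial variable and cannot be improved. In particular, if the graph has algebraic connectivity $a$ and each vertex survives with probability $p$, then with high probability the surviving graph has algebraic connectivity at least $pa-\sqrt{(2+o(1))\,pa\log n}$. The constant $2$ is the best one that is valid for all $p$.
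\end{abstract}

\section{Introduction}

Let $G$ be a graph on $[n]$, $n\ge2$, with symmetric weights $w_{ij}\in[0,1]$ and $w_{ii}=0$. Any non-negative weights can be scaled to this range. The \emph{algebraic connectivity} of $G$ is $a=\lambda_2(L)$, where
\[
L=\sum_{i<j}w_{ij}(e_i-e_j)(e_i-e_j)^\T
\]
is the Laplacian and eigenvalues are listed in increasing order. In \emph{site percolation} vertex $i$ is kept with probability $p_i$, independently of the others. We ask how large the algebraic connectivity $a_\delta$ of the surviving graph is.

Bahmani, Romberg and Tetali \cite{BRT} approached this question by bounding the operator norm of the difference between an augmented Laplacian and its mean. On a $d$-regular graph with a fixed survival probability their bound has order at least $d$, which is the order of the Laplacian itself. Section~\ref{sec:setup} shows that no bound on that norm can avoid this.

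We change the augmentation and compare spectra instead of matrices. Theorem~\ref{thm:all} controls all eigenvalues at once, and an eigenvalue of size $\mu$ carries an error $O(\sqrt{\mu\log n}+\log n)$ whatever the degrees are. Theorem~\ref{thm:gap} gives the asymptotically optimal exponent for the lower tail of $a_\delta$. When all $p_i=p$, either theorem shows that $a_\delta\ge(1-o(1))pa$ with high probability as soon as $pa/\log n\to\infty$. Corollary~\ref{cor} specializes the results to $(n,d,\lambda)$-graphs.

\subsection{Related work}

For bond percolation the Laplacian is a sum of independent symmetric matrices, and matrix concentration applies directly \cite{Oli}. For site percolation, the closest result after \cite{BRT} that we know of is due to Ferber, Han, Mao and Vershynin \cite[Theorem 6.2]{FHMV}, who build on estimates for random submatrices such as \cite{RV}. They sample $pn$ vertices of a nearly regular $(n,d,\lambda)$-graph, with $pd\ge C\log n$ and $p\lambda\ge C\sqrt{pd\log n}$. They bound the second singular value of the sample by $6p\lambda$ and expect the correct factor to be $1+o(1)$. Because of the factor $6$, this gives a spectral gap only if $\lambda<d/6$. Corollary~\ref{cor}(ii) gives the factor $1+o(1)$ for regular graphs and independent sampling when $p\lambda\gg\sqrt{pd\log n}$. Our theorems need neither regularity nor a gap comparable to the degrees.

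Vertex samples of expanders of large minimum degree are also studied in \cite{AKY,CKL}. The bound in \cite{CKL} loses a factor $n^{o(1)}$ in the expansion. On the combinatorial side, Ben-Shimon and Krivelevich \cite{BK} treat deletion probabilities $n^{-\alpha}$. Censor-Hillel et al.\ \cite{CH} show that a $k$-connected graph stays $\Omega(p^2k)$-connected when $p^2k\gg\log n$. Christoph, Hunter and Sudakov \cite{CHS} prove analogues for toughness and for vertex expansion of nearly regular graphs. These results do not control the algebraic connectivity up to a constant factor.

Several of our tools have precedents. Our augmentation is a symmetric form of the operator with which von Luxburg, Belkin and Bousquet \cite{LBB} extend a sample Laplacian to unsampled points. Eliminating one vertex at a time inside a martingale argument appears in \cite{KS}, potentials with a moving threshold in \cite{BSS}, and compression as a way to reach interior eigenvalues in \cite{GT}. The use of Stahl's theorem \cite{Sta} for matrix concentration follows Tropp \cite{Tr1,Tr2}.

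\subsection{Future directions}

We do not know whether Theorem~\ref{thm:gap} holds with $\gamma=0$ and without its size condition. The constants $C$ and $C_\gamma$ that our proofs produce are large, and an exact inequality would be more useful on small graphs. It would also be useful to replace the largest edge weight, which sets the scale of our bounds, by a local quantity.

\section{Problem Setup}\label{sec:setup}

Let $\delta_i\sim\mathrm{Bernoulli}(p_i)$ be the independent survival indicators, and let $\bp=(p_1,\dots,p_n)^\T$. Throughout, $p\in(0,1)$ is a number with $p\le\min_ip_i$, and $q=1-p$. The percolation is \emph{homogeneous} if all $p_i=p$. We write $A=(w_{ij})$, and $D_u$ is the diagonal matrix with diagonal $u$. If fewer than two vertices survive, the minimum defining $a_\delta$ is over the empty set and we put $a_\delta=\infty$.

The matrix $\overline L_\delta$ of \cite{BRT} is the Laplacian of the surviving graph, together with a diagonal entry $\alpha\ge0$ at each deleted vertex. Suppose that $G$ is $d$-regular and the percolation is homogeneous, so that $\E\overline L_\delta=p^2L+\alpha qI$. Suppose also that some vertex survives and some vertex is deleted. Testing on the vector $\delta$ and on a deleted vertex gives
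\[
\|\overline L_\delta-\E\overline L_\delta\|\ge\max\{\alpha q,\ p(pd-\alpha)\}\ge p^2qd ,
\]
where the last step averages the two terms with weights $p$ and $q$. So no choice of $\alpha$ makes the deviation $o(d)$ for fixed $p$.

Instead, we give each deleted vertex the total weight of its edges to the survivors. For $m\in[0,1]^n$ put
\[
d_i(m)=\sum_jw_{ij}m_j,\qquad H(m)=D_{Am}-D_m^{1/2}AD_m^{1/2}.
\]
This matrix is positive semidefinite, since
\begin{equation}\label{eq:form}
u^\T H(m)u=\sum_{i<j}w_{ij}\bigl(\sqrt{m_j}\,u(i)-\sqrt{m_i}\,u(j)\bigr)^2 .
\end{equation}
Our \emph{augmented Laplacian} is $H(\delta)$. It is the direct sum of the Laplacian of the surviving graph and the entries $d_i(\delta)$ of the deleted vertices. Hence
\[
a_\delta\ge\lambda_2(H(\delta)).
\]
The eigenvalues of $H(m)$ are those of $D_{Am}-AD_m$, which is linear in $m$. The natural reference values are therefore
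\[
\mu_k=\lambda_k(H(\bp)).
\]
In the homogeneous case $H(\bp)=pL$ and $\mu_2=pa$.

We join $\bp$ to $\delta$ by a random path. With $U_i$ independent and uniform on $(0,1)$, set
\[
m_i(t)=\max\{p_i,t\}\,\mathbf 1\{tU_i<p_i\},\qquad p\le t\le1 .
\]
Then $m(p)=\bp$, and we may take $\delta=m(1)$. Call $v$ \emph{live} if $m_v>0$, and \emph{active} if moreover $p_v\le t$. Let $\cA$ be the set of active vertices. Live vertices have $m_v\ge t$. An active vertex has $m_v=t$, and $m_v$ jumps to $0$ at rate $1/t$. Thus $m(t)$ is a martingale, and a Markov process with generator
\[
\cG F(m)=\sum_{v\in\cA}\Bigl(\partial_{m_v}F(m)+\frac{F(m-te_v)-F(m)}t\Bigr).
\]
We use Dynkin's formula: if $F(t,m(t))$ is Lipschitz in $t$ between jumps, then $F(t,m(t))-\int_p^t(\partial_s+\cG)F\,ds$ is a martingale.

\section{Main Results}

Define
\[
\tau=\frac p{\log(1/q)}\in(0,1).
\]
For $p\ge\frac12$ this is, up to constants, the square of the Kearns--Saul parameter used in \cite{BRT}.

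\begin{thm}\label{thm:all}
There is an absolute constant $C$ with the following property. Let $G$ have weights in $[0,1]$, let all $p_i\ge p$, and let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$,
\[
\max_{1\le k\le n}\Bigl|\sqrt{\lambda_k(H(\delta))}-\sqrt{\mu_k}\Bigr|\le C\sqrt{\tau\log\frac{5n}\varepsilon}.
\]
On this event $\sqrt{a_\delta}\ge\sqrt{\mu_2}-C\sqrt{\tau\log(5n/\varepsilon)}$.
\end{thm}

To compare with \cite[Theorem 1]{BRT}, note that $\|\overline L_\delta-H(\delta)\|\le\max_i|\alpha-d_i(\delta)|$. The first two of the five terms in that theorem bound this quantity. So for the $k$th eigenvalue of $\overline L_\delta$, now centered at $\mu_k$, the other three terms are replaced by $O(\sqrt{\mu_k\tau\log(5n/\varepsilon)}+\tau\log(5n/\varepsilon))$. For $H(\delta)$, and for the lower bound on $a_\delta$, the first two terms disappear too. Our error uses only the largest weight and the smallest $p_i$, so we do not claim that it is smaller in every instance.

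The order of the bound is optimal for $n^{-1/5}\le p\le1-n^{-1/4}$ and fixed $\varepsilon$. Take homogeneous percolation on $\lfloor n/s\rfloor$ disjoint cliques of size $s=\lfloor\log n/(2\log(1/q))\rfloor\ge2$, with the remaining vertices isolated. Each clique is deleted entirely with probability at least $n^{-1/2}$, so with high probability some clique is. Then $H(\delta)$ has a larger kernel than $pL$, and the left side is at least $\sqrt{ps}\ge\frac12\sqrt{\tau\log n}$.

For the algebraic connectivity we can find the leading constant. For $0\le\xi\le1$ let
\[
\cI(\xi)=\xi\log\xi+\frac{1-p\xi}p\log\frac{1-p\xi}{q}.
\]
Thus $e^{-pN\cI(\xi)}$ is the Chernoff bound for $\P(\mathrm{Bin}(N,p)\le\xi pN)$.

\begin{thm}\label{thm:gap}
For every $\gamma\in(0,1)$ there is $C_\gamma$, depending only on $\gamma$, with the following property. Let $G$ have weights in $[0,1]$ and let all $p_i\ge p$. If $0\le\xi<1$ and $(1-\xi)^2\mu_2\ge C_\gamma$, then
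\[
\P(a_\delta\le\xi\mu_2)\le n\exp\bigl(-(1-\gamma)\,\mu_2\,\cI(\xi)\bigr).
\]
\end{thm}

We have $\cI(1)=\cI'(1)=0$ and $\cI''(\xi)=1/(\xi(1-p\xi))\ge1$, so $\cI(\xi)\ge(1-\xi)^2/2$. Hence, with high probability as $n\to\infty$, uniformly in $G$ and $\bp$,
\begin{equation}\label{eq:two}
a_\delta\ge\mu_2-\sqrt{(2+o(1))\,\mu_2\log n}.
\end{equation}
If $p$ is fixed and $\mu_2/\log n\to\infty$, then $2$ can be replaced by $2q$, because $\cI''(1)=1/q$.

\begin{defn}
An unweighted $d$-regular graph on $n$ vertices is an \emph{$(n,d,\lambda)$-graph} if all its adjacency eigenvalues except the largest lie in $[-\lambda,\lambda]$.
\end{defn}

\begin{cor}\label{cor}
Consider homogeneous percolation on an $(n,d,\lambda)$-graph with $\lambda<d$.
\begin{enumerate}
\item[(i)] If $p>1-(5n/\varepsilon)^{-C^2/(d-\lambda)}$, the surviving graph is connected with probability at least $1-\varepsilon$.
\item[(ii)] With probability at least $1-\varepsilon$, all adjacency eigenvalues of the surviving graph except the largest have magnitude at most $p\lambda+O\bigl(\sqrt{pd\log(5n/\varepsilon)}+\log(5n/\varepsilon)\bigr)$.
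\item[(iii)] Fix $\xi\in(0,1)$. If $n\to\infty$, $\lambda=o(d)$, $d=n^{o(1)}$ and $pd\,\cI(\xi)\sim\log n$, then $a_\delta/(pd)\to\xi$ in probability.
\end{enumerate}
\end{cor}

\begin{proof}
Under the hypothesis of (i), $\mu_2\ge p(d-\lambda)>C^2\tau\log(5n/\varepsilon)$, so Theorem~\ref{thm:all} gives $\lambda_2(H(\delta))>0$.

For (ii), note that $|\mu_k-pd|\le p\lambda$ for $k\ge2$. Theorem~\ref{thm:all} bounds all $|\lambda_k(H(\delta))-\mu_k|$ by the stated error term, and Bernstein's inequality does the same for all $|d_i(\delta)-pd|$. Now apply Weyl's inequality to $D_\delta AD_\delta=D_{A\delta}-H(\delta)$.

In (iii), $d\to\infty$ because $\lambda\ge1$. Then $pd\to\infty$, because $\cI\le2$ when $p\le\frac12$. Also $\mu_2\sim pd$. By convexity, $\cI(\xi')/(1-\xi')$ decreases in $\xi'$. So for fixed $\xi'<\xi$, Theorem~\ref{thm:gap} with small $\gamma$ gives $\P(a_\delta\le\xi'\mu_2)\to0$. For fixed $\xi'\in(\xi,1)$, let $k=\lceil\xi'pd\rceil$. For large $n$, a given vertex survives with exactly $k$ surviving neighbors with probability at least $p(d+1)^{-1}e^{-pd\cI(\xi')}\ge n^{-1+c}$, where $c>0$ is fixed. There are at least $n/(d^2+1)$ vertices with disjoint closed neighborhoods, so with high probability this happens for one of them. Fiedler's bound \cite{Fie} by the minimum degree then gives $a_\delta\le k+1$.
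\end{proof}

The corollary in \cite{BRT} requires $1-p\le e^{-72}$ even for very large $d$, whereas (i) allows $p$ of order $\log n/(d-\lambda)$. Part (iii) applies, for any fixed $p$ and $\xi$, to random regular graphs of suitable logarithmic degree. It shows that $1-\gamma$ in Theorem~\ref{thm:gap} cannot be replaced by a constant larger than $1$. Taking $p$ small and $\xi$ near $1$ shows that the constant $2$ in \eqref{eq:two} is optimal.

\section{Proof of Theorem \ref{thm:all}}

Both proofs follow the potential $\Psi$ of \eqref{eq:Psi} along the path $m(t)$. They use the notation of Appendix~\ref{app} and its Proposition~\ref{prop}, which are best read first.

Fix $k$ and $\sigma\in\{1,-1\}$, and write $\mu=\mu_k$. Set
\[
\ell=64\log\frac{5n}\varepsilon,\quad r=240\tau\ell,\quad\eta=\sqrt{r\mu}+11r,\quad\Lambda=\mu+11\eta,\quad\beta=\ell/\eta .
\]
Then $\eta^2\ge r\Lambda$, so
\begin{equation}\label{eq:small}
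\tau\beta\Lambda\le\eta/240 .
\end{equation}
Since $\phi(y)/y^2$ is increasing, $qe^{1/\tau}=q^{-q/p}\le e$ and $\tau\le1$, we also have
\begin{equation}\label{eq:ks}
q\,\phi(y)\le3\tau y^2\qquad(0\le y\le1/\tau).
\end{equation}

Let $K=K(m)=\sigma(H(m)-\mu I)+V$. Here $V$ is a fixed diagonal matrix with entries in $\{3\eta,9\eta\}$, chosen so that every diagonal entry of $K(\bp)$ has magnitude at least $3\eta$. Let $k'=k$ if $\sigma=1$, and $k'=n+1-k$ otherwise. Then $\lambda_{k'}(K(\bp))\ge3\eta$. We show that $\lambda_{k'}(K(\delta))$ is very likely positive.

\medskip\noindent\emph{Step 1: the diagonal stays away from zero.}
Let $\mathcal B$ be the event that $|K(m(t))_{vv}|<2\eta$ for some $v$ and $t$. For such $v$ and $t$, write $\bar d=d_v(\bp)$. We have $|d_v(m(t))-\bar d|>\eta$ and $d_v(m(t))\le\Lambda$. So the martingale $d_v(m(t))$ has moved by at least $s=\max\{\eta,\bar d-\Lambda\}$.

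By \eqref{eq:small}, $\beta\le1/\tau$. Hence \eqref{eq:bennett} and \eqref{eq:ks} give
\[
\E e^{\pm\beta(d_v(\delta)-\bar d)}\le\prod_j e^{p_jq\,\phi(\beta w_{vj})}\le e^{3\tau\beta^2\bar d}.
\]
Since $\bar d\le\Lambda+s\le2s\Lambda/\eta$, this is at most $e^{\beta s/2}$. Doob's maximal inequality and a union bound give $\P(\mathcal B)\le2ne^{-\ell/2}$.

\medskip\noindent\emph{Step 2: the drift of the potential.}
Let $\Psi_t$ be the potential \eqref{eq:Psi} of $K(m(t))$, with first index $k'$ and parameters
\[
\beta_t=\beta t^{-3/4},\qquad x_t=\eta\,\frac{1-t^{1/4}}q\in[0,\eta].
\]
Let $T$ be the infimum of the times at which some $|K_{vv}|<2\eta$, with $T=1$ if there is no such time. For $t<T$ we have $|\Delta_v|\ge\eta$ and $d_v\le\mu+9\eta+|\Delta_v|$. Hence $d_v/|\Delta_v|\le\Lambda/\eta$.

We apply Proposition~\ref{prop} in setting (I). By \eqref{eq:norms} we may take $R=2t\Lambda/\eta$. Then $\beta_tR\le1/\tau$, so $\phi(\beta_tR)/R^2\le3\tau\beta_t^2/q$ by \eqref{eq:ks}.

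Fix $j\in J$ and write $h=h_j>0$. Here $\rho_{vj}=h/\Delta_v$ and $u_j^\T H(m)u_j\le\Lambda+h$. Using $\kappa_{jl}\le1$ and \eqref{eq:norms}, we get
\[
P_j\le h+\frac{h^2}\eta,\qquad
Q_j\le4(\Lambda+h)+\frac{2\Lambda h^2}{\eta^2}\le5\Lambda\Bigl(1+\frac{h^2}{\eta^2}\Bigr).
\]
The motion of $\beta_t$ and $x_t$ adds $\beta_te^{-\beta_th}\bigl(\frac{3h}{4t}-\frac{\eta}{4qt^{3/4}}\bigr)$ to the drift. By \eqref{eq:small}, the total contribution of $j$ to $(\partial_t+\cG)\Psi_t$ is at most
\begin{equation}\label{eq:contrib}
\beta_te^{-\beta_th}\Bigl[\frac1t\Bigl(\frac{7h}4+\frac{h^2}\eta\Bigr)+\frac\eta{16qt^{3/4}}\Bigl(\frac{h^2}{\eta^2}-3\Bigr)\Bigr].
\end{equation}
If $h\le\eta t^{1/4}/16$, the first term in the bracket is at most $\eta t^{-3/4}/8$ and the second is at most $-\eta t^{-3/4}/8$. So \eqref{eq:contrib} is not positive. Otherwise $y=\beta_th$ satisfies $y>\ell/(16\sqrt t)$ and $h/\eta\le y$. Then \eqref{eq:contrib} is at most
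\[
\frac{2(y+y^2)e^{-y}}{qt}\le\frac{6e^{-y/2}}{qt}\le\frac6qe^{-\ell/32}.
\]
The last step holds because $t^{-1}e^{-\ell/(32\sqrt t)}$ increases on $(0,1]$ when $\ell\ge64$. For the same reason $\Gamma\le nt^{-1}e^{-\beta_t\eta}\le ne^{-\ell/32}$. So the drift is at most $7ne^{-\ell/32}/q$ before time $T$.

\medskip\noindent\emph{Step 3: conclusion.}
Initially $\Psi_p\le ne^{-2\ell}$, and the time interval has length $q$. Optional stopping gives $\E\Psi_T\le8ne^{-\ell/32}$. Outside $\mathcal B$ we have $T=1$ and $x_T=0$, and then $\Psi_T<1$ implies $\lambda_{k'}(K(\delta))>0$. Since $V\preceq9\eta I$,
\[
\P\bigl(\sigma(\lambda_k(H(\delta))-\mu)\le-9\eta\bigr)\le10ne^{-\ell/32}.
\]
The sum over $k$ and $\sigma$ is at most $20n^2e^{-\ell/32}\le\varepsilon$. Outside these events, for each $k$ the number $z=|\sqrt{\lambda_k(H(\delta))}-\sqrt{\mu_k}|$ satisfies
\[
z\max\{z,\sqrt{\mu_k}\}\le|\lambda_k(H(\delta))-\mu_k|\le9\sqrt{r\mu_k}+99r .
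\]
Hence $z^2\le9\sqrt r\,z+99r$, which gives $z\le16\sqrt r$. \qed

\section{Proof of Theorem \ref{thm:gap}}

Now let $K$ be the restriction of $H(m)$ to the live vertices, with eigenvalues $\lambda_j$, and let
\[
\Phi_\theta=\sum_{j\ge2}e^{-\theta\lambda_j}\qquad(\theta>0).
\]
Once fewer than two vertices are live, $\Phi_\theta$ stays zero. So assume that at least two are live, and let $\bar\lambda=-\partial_\theta\log\Phi_\theta\ge0$. Steps 1--3 show that there is an absolute constant $C_0\ge1$ such that, for all $\zeta\in(0,1]$,
\begin{equation}\label{eq:heat}
\cG\Phi_\theta\le\frac{\phi(\theta t)}{t^2}\Bigl[\bar\lambda+C_0t^{-3/4}\bigl(\zeta\bar\lambda+\zeta^{-5}(1+1/\theta)^2\bigr)\Bigr]\Phi_\theta .
\end{equation}

\medskip\noindent\emph{Step 1: averaging over thresholds.}
Put
\[
\ell=(1+1/\theta)/\zeta,\qquad\eta=\ell t^{1/4},\qquad\beta=\theta+1/\eta ,
\]
so that $1/\beta\le\eta\le\ell$. For each $x\in\mathbb R$ apply Proposition~\ref{prop} in setting (II), with $k=2$ and $R=t$. Take $c_v=1/\Delta_v$ if $\Delta_v>\eta$, and $c_v=0$ otherwise. In these two cases $\rho_{vj}$ equals $h_j/\Delta_v$ and $1$, respectively. Integrate the resulting inequality over $x$, using the identity
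\[
e^{-\theta\lambda}=\frac\theta{\beta\eta}\int_{\mathbb R}\min\{1,e^{-\beta(\lambda-x)}\}\,e^{-\theta x}\,dx .
\]
This gives
\begin{equation}\label{eq:mix}
\frac{\cG\Phi_\theta}{\Phi_\theta}\le\frac\theta t\langle P_j\rangle+\frac\theta\beta\,\frac{\phi(\beta t)}{t^2}\langle Q_j\rangle .
\end{equation}
In the average $\langle\cdot\rangle$, the index $j\ge2$ has probability $e^{-\theta\lambda_j}/\Phi_\theta$, and $x=\lambda_j-h$, where $h$ is an independent exponential variable of mean $\eta$. Thus $h_j=h$ and $\langle\lambda_j\rangle=\bar\lambda$.

In both cases $\rho_{vj}(\Delta_v-h)\le h+\eta$, so $\langle P_j\rangle\le2\eta$. Also $Q_j\le(1+\zeta)Q_j'+(2/\zeta)Q_j''$, where
\[
Q_j'=\sum_{l,i}\kappa_{jl}(u_l^\T B_ju_i)^2,\qquad
Q_j''=\frac1t\sum_{v\in\cA}\rho_{vj}^2u_j(v)^2\sum_l\kappa_{jl}(u_l^\T b_v)^2 .
\]
For $Q_j'$ we extended the sum over $v$ to all live vertices and then changed basis.

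\medskip\noindent\emph{Step 2: the main variance term.}
The direct bound $Q_j'\le\|B_j\|_F^2\le2\lambda_j$ would lose a factor $2$. To recover it, observe that $B_j=KF-FK$, where $F$ is diagonal with entries $u_j(i)/\sqrt{m_i}$. Hence
\[
u_l^\T B_ju_i=(\lambda_l-\lambda_i)\,u_l^\T Fu_i,\qquad\|F\|_F^2\le1/t .
\]
Since $B_j$ is antisymmetric, we may replace $\kappa_{jl}$ in $Q'_j$ by $\frac12(\kappa_{jl}+\kappa_{ji})$. One of $\lambda_l,\lambda_i$ is at distance at least $\frac12|\lambda_l-\lambda_i|$ from $\lambda_j$. So this average is at most $\frac12+2/(\beta|\lambda_l-\lambda_i|)$. The Cauchy--Schwarz inequality and \eqref{eq:norms} give
\begin{equation}\label{eq:Q1}
Q_j'\le\frac12\|B_j\|_F^2+\frac2\beta\|B_j\|_F\|F\|_F\le\lambda_j+3\ell\sqrt{\lambda_j/t}.
\end{equation}

\medskip\noindent\emph{Step 3: the remainder.}
We have $u_l^\T b_v=(d_v-\lambda_l)u_l(v)$, and
\[
\kappa_{jl}|d_v-\lambda_l|\le|d_v-\lambda_j|+2\eta,\qquad
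\sum_l|d_v-\lambda_l|u_l(v)^2\le\|b_v\|\le\sqrt{td_v}.
\]
Therefore $Q_j''\le t^{-1/2}\sum_{v\in\cA}u_j(v)^2Y_{vj}$, where $Y_{vj}=\rho_{vj}^2(|d_v-\lambda_j|+2\eta)\sqrt{d_v}$. Recall that $d_v-\lambda_j=\Delta_v-h$. If $\Delta_v>\eta$, then
\[
Y_{vj}\le\frac{h^2}{\Delta_v^2}(\Delta_v+h+2\eta)\sqrt{\lambda_j+\Delta_v}\le\frac{h^2}{\eta^2}(h+3\eta)\sqrt{\lambda_j+\eta},
\]
because the middle expression decreases in $\Delta_v$. The right side has mean $12\eta\sqrt{\lambda_j+\eta}$ over $h$. If $\Delta_v\le\eta$, then
\[
Y_{vj}\le\bigl(3\eta+(\lambda_j-d_v)_+\bigr)\sqrt{\lambda_j+\eta}.
\]

To handle the positive part, take $u_1$ proportional to $(\sqrt{m_i})_i$, which is in the kernel by \eqref{eq:form}. With weights proportional to $u_j(v)^2$, $j\ge2$, the mean of $\lambda_j$ is $\hat d_v=d_v/(1-u_1(v)^2)$. Since $d_v\le\sum_{i\ne v}m_i$, we have $\hat d_v\le d_v+1$. The bound $y_+^2e^{-y}\le1$ and Jensen's inequality give
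\[
\sum_{j\ge2}u_j(v)^2(\lambda_j-\hat d_v)_+^2e^{-\theta\lambda_j}
\le\theta^{-2}\sum_{j\ge2}u_j(v)^2e^{-\theta\hat d_v}
\le\theta^{-2}\sum_{j\ge2}u_j(v)^2e^{-\theta\lambda_j}.
\]
Summing over live $v$ and using Minkowski's inequality, we get
\[
\Bigl\langle\sum_vu_j(v)^2(\lambda_j-d_v)_+^2\Bigr\rangle\le(1+1/\theta)^2\le\ell^2 .
\]
By Cauchy--Schwarz, $\langle Q_j''\rangle\le16\ell t^{-1/2}\sqrt{\bar\lambda+\ell}$. Together with \eqref{eq:Q1} and $\ell\ge1$, this yields
\[
\langle Q_j\rangle\le(1+\zeta)\bar\lambda+\frac{38\ell}{\zeta\sqrt t}\sqrt{\bar\lambda+\ell}
\le\bar\lambda+O\bigl(t^{-1/2}(\zeta\bar\lambda+\zeta^{-3}\ell^2)\bigr).
\]

Next, $\beta/\theta\le1+\zeta t^{-1/4}$ and $(\beta-\theta)t\le\zeta$. The integral formula for $\phi(y)/y^2$ then gives
\[
\frac\theta\beta\,\phi(\beta t)\le(1+\zeta t^{-1/4})\,e^\zeta\,\phi(\theta t).
\]
Finally, $\theta\ell\ge1$ and $\phi(\theta t)\ge\theta^2t^2/2$ imply $2\theta\eta/t\le4\ell^2t^{-3/4}\phi(\theta t)/t^2$. Substituting these bounds in \eqref{eq:mix} proves \eqref{eq:heat}.

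\medskip\noindent\emph{Step 4: integration in time.}
Let $0<\xi<1$, and put
\[
z=\frac{1-\xi}{1-p\xi},\qquad\vartheta_t=-\frac{\log(1-zt)}t,\qquad\Theta=\vartheta_1-\vartheta_p .
\]
Direct computation gives $\dot\vartheta_t=\phi(\vartheta_tt)/t^2$ and
\[
\cI(\xi)=\vartheta_p-\xi\vartheta_1,\qquad
-\cI'(\xi)=\vartheta_1=\log\frac{1-p\xi}{q\xi},\qquad
-\frac{d\Theta}{d\xi}=\frac z\xi .
\]
Moreover $1-\xi\le z\le\vartheta_p\le\vartheta_1$. Both $\cI$ and $\Theta$ vanish at $\xi=1$, so comparing their derivatives on $[\xi,1]$ gives
\begin{equation}\label{eq:Theta}
\xi\Theta\le\cI(\xi)\le\vartheta_p .
\end{equation}
The function $\dot\vartheta_s$ increases, while $s^{-3/4}$ decreases and has mean at most $4$ on $[p,1]$. Chebyshev's integral inequality gives $\int_p^1s^{-3/4}\dot\vartheta_s\,ds\le4\Theta$.

Suppose that $\zeta\le\xi/(8C_0)$, and define
\[
\theta_t=\vartheta_t-C_0\zeta\int_t^1s^{-3/4}\dot\vartheta_s\,ds .
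\]
By \eqref{eq:Theta}, $\vartheta_t\ge\theta_t\ge\vartheta_p-4C_0\zeta\Theta\ge(1-\xi)/2$. Hence $\phi(\theta_tt)/t^2\le\dot\vartheta_t$ and $1+1/\theta_t\le3/(1-\xi)$. Since $\dot\theta_t=(1+C_0\zeta t^{-3/4})\dot\vartheta_t$, the derivative $\partial_t\Phi_{\theta_t}=-\dot\theta_t\bar\lambda\Phi_{\theta_t}$ absorbs the terms of \eqref{eq:heat} that contain $\bar\lambda$. This leaves
\[
(\partial_t+\cG)\Phi_{\theta_t}\le9C_0\zeta^{-5}(1-\xi)^{-2}\,t^{-3/4}\dot\vartheta_t\,\Phi_{\theta_t}.
\]
At time $p$ we have $\Phi_{\theta_p}\le ne^{-\theta_p\mu_2}$. At time $1$ we have $\Phi_{\theta_1}\ge e^{-\vartheta_1a_\delta}$. Dynkin's formula and Gr\"onwall's inequality give
\[
\E e^{-\vartheta_1a_\delta}\le n\exp\bigl(-\vartheta_p\mu_2+4C_0\zeta\Theta\mu_2+36C_0\zeta^{-5}(1-\xi)^{-2}\Theta\bigr).
\]
If $(1-\xi)^2\mu_2\ge\zeta^{-6}$, then Markov's inequality and \eqref{eq:Theta} yield
\begin{equation}\label{eq:tail}
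\P(a_\delta\le\xi\mu_2)\le n\exp\bigl(-(1-40C_0\zeta/\xi)\,\mu_2\,\cI(\xi)\bigr).
\end{equation}

Choose $\xi_0\in(0,\frac12]$ with $\xi_0\log(e^2/\xi_0)\le\gamma/2$. Set $\zeta=\gamma\xi_0/(80C_0)$ and $C_\gamma=4\zeta^{-6}$. For $\xi\ge\xi_0$, \eqref{eq:tail} proves the theorem, even with $\gamma/2$ in place of $\gamma$.

For $0\le\xi<\xi_0$, apply \eqref{eq:tail} at $\xi_0$, which is allowed because $\mu_2\ge C_\gamma$. Since $\cI(0)=p^{-1}\log(1/q)\ge\max\{1,\log(1/q)\}$,
\[
\cI(0)-\cI(\xi_0)\le\int_0^{\xi_0}\log\frac1{qs}\,ds\le\xi_0\log(e^2/\xi_0)\,\cI(0).
\]
So $\cI(\xi_0)\ge(1-\gamma/2)\cI(\xi)$, and the theorem follows in this case too. \qed

\appendix
\section{Auxiliary tools and technical lemmas}\label{app}

Let $\phi(y)=e^y-1-y$. The function $\phi(y)/y^2=\int_0^1(1-s)e^{sy}\,ds$ increases on $\mathbb R$. Hence
\begin{equation}\label{eq:bennett}
e^y\le1+y+y^2\phi(s)/s^2\qquad(y\le s,\ s>0).
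\end{equation}
Fix a threshold $x\in\mathbb R$, a parameter $\beta>0$ and a first index $k$. Let $K$ be a real symmetric matrix with eigenvalues $\lambda_j$ and orthonormal eigenvectors $u_j$. Define
\begin{equation}\label{eq:Psi}
\Psi(K)=\sum_{j\ge k}\min\{1,e^{-\beta(\lambda_j-x)}\},
\end{equation}
and write
\begin{gather*}
h_j=\lambda_j-x,\qquad J=\{j\ge k:h_j>0\},\qquad\kappa_{jl}=\min\Bigl\{1,\frac2{\beta|\lambda_j-\lambda_l|}\Bigr\},\\
\Delta_v=K_{vv}-x,\qquad b_v=(K_{vv}I-K)e_v .
\end{gather*}
Here $\kappa_{jl}=1$ if $\lambda_j=\lambda_l$.

We need the former BMV conjecture. It is usually stated for $-Y\succeq0$, and the form below follows by adding a multiple of the identity to $Y$.

\begin{thm}[Stahl \cite{Sta}; see also \cite{Ere}]\label{thm:stahl}
For real symmetric matrices $X$ and $Y$ of the same size, there is a finite positive measure $\nu$ on $[\lambda_{\min}(Y),\lambda_{\max}(Y)]$ such that $\tr e^{X+sY}=\int e^{sy}\,d\nu(y)$ for all real $s$.
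\end{thm}

\begin{lem}\label{lem:pert}
If $M$ is symmetric and $M\preceq RI$ with $R>0$, then
\[
\Psi(K-M)-\Psi(K)\le\sum_{j\in J}e^{-\beta h_j}\Bigl[\beta\,u_j^\T Mu_j+\frac{\phi(\beta R)}{R^2}\sum_l\kappa_{jl}(u_l^\T Mu_j)^2\Bigr].
\]
\end{lem}

\begin{proof}
The summands of $\Psi(K)$ outside $J$ equal $1$ and cannot increase. The set $J$ is a final segment of the indices. Compress $K-M$ to the span of $\{u_j:j\in J\}$. By Cauchy interlacing, the summands of $\Psi(K-M)$ indexed by $J$ add up to at most $\tr e^{X+\beta Y}$, where $X=\operatorname{diag}(-\beta h_j)_{j\in J}$ and $Y=(u_l^\T Mu_j)_{l,j\in J}$.

Take $\nu$ from Theorem~\ref{thm:stahl} and put $g_j=e^{-\beta h_j}$. Differentiating at $s=0$ gives
\[
\int d\nu=\sum_{j\in J}g_j,\qquad\int y\,d\nu=\sum_{j\in J}g_jY_{jj},\qquad
\int y^2\,d\nu=\sum_{j,l\in J}Y_{lj}^2\int_0^1g_j^sg_l^{1-s}\,ds .
\]
The last integral is at most $\frac12(g_j+g_l)$, and it equals $|g_j-g_l|/(\beta|\lambda_j-\lambda_l|)$ when $\lambda_j\ne\lambda_l$. So it is at most $\frac12(g_j+g_l)\kappa_{jl}$. Since $y\le R$ on the support of $\nu$, applying \eqref{eq:bennett} to $e^{\beta y}$ finishes the proof.
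\end{proof}

The next lemma replaces the removal of a row and a column by a rank-one perturbation.

\begin{lem}\label{lem:del}
Let $W$ be diagonal with $W_{vv}=0$. Let $K^\circ$ be $K-W$ with row and column $v$ removed, let $K'=K^\circ\oplus[K_{vv}]$, and let $M=W-c\,b_vb_v^\T$.
\begin{enumerate}
\item[(a)] If $c\ge0$ and $c\Delta_v\le1$, then $\Psi(K^\circ)\le\Psi(K-M)$.
\item[(b)] If $\Delta_v\ne0$ and $c=1/\Delta_v$, then $\Psi(K')\le\Psi(K-M)+e^{-\beta\Delta_v}\mathbf 1\{\Delta_v>0\}$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $N_X(y)$ be the number of eigenvalues of $X$ that are less than $y$. Then
\[
\Psi(X)=\int_x^\infty(N_X(y)-k+1)_+\,\beta e^{-\beta(y-x)}\,dy .
\]
Write a vector as $(f,s)$, where $s$ is its $v$th coordinate, and note that $b_v(v)=0$. For $y\ge x$, the quadratic form of $K-M-yI$ at $(f,s)$ is at most
\[
f^\T(K^\circ-yI)f+\bigl[c(b_v^\T f)^2-2s\,b_v^\T f+\Delta_vs^2\bigr].
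\]
In case (a), the linear choice $s=c\,b_v^\T f$ makes the bracket equal to $c(c\Delta_v-1)(b_v^\T f)^2\le0$. Hence $N_{K-M}(y)\ge N_{K^\circ}(y)$, which proves (a).

If $\Delta_v>0$, then (b) follows from (a) and $N_{K'}(y)=N_{K^\circ}(y)+\mathbf 1\{y>K_{vv}\}$. If $\Delta_v<0$, the bracket equals $\Delta_v(s-c\,b_v^\T f)^2$, which supplies one more negative direction. Then $N_{K-M}(y)\ge N_{K^\circ}(y)+1=N_{K'}(y)$.
\end{proof}

We now apply the two lemmas to the process of Section~\ref{sec:setup}, at time $t$ and state $m$, writing $d_v=d_v(m)$. There are two settings, each with a coefficient $c_v$ for every $v\in\cA$.
\begin{enumerate}
\item[(I)] $K$ is $\sigma H(m)$ plus a fixed diagonal matrix, where $\sigma=\pm1$. Each $\Delta_v$, $v\in\cA$, is non-zero, and $c_v=1/\Delta_v$.
\item[(II)] $K$ is $H(m)$ restricted to the live vertices, and $\sigma=1$. All vectors and matrices are restricted in the same way. The coefficients satisfy $c_v\ge0$ and $c_v\Delta_v\le1$.
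\end{enumerate}
For $v\in\cA$ we have $b_v=\sigma\sqrt t\,D_m^{1/2}Ae_v$. Put
\[
W_v=\sigma tD_{Ae_v},\qquad M_v=W_v-c_vb_vb_v^\T .
\]
Let $B_j$ be the antisymmetric matrix with entries $(B_j)_{il}=\sigma w_{il}(\sqrt{m_l}\,u_j(i)-\sqrt{m_i}\,u_j(l))$. Since the weights are at most $1$, these formulas and \eqref{eq:form} give
\begin{equation}\label{eq:norms}
\|W_v\|\le t,\qquad\|b_v\|^2\le td_v,\qquad\|B_j\|_F^2\le2u_j^\T H(m)u_j .
\end{equation}

Between jumps $K$ is piecewise analytic in $t$. Outside finitely many times, which we ignore, its multiplicities are locally constant and $\dot\lambda_j=u_j^\T\dot Ku_j$ for every orthonormal eigenbasis. The summands of $\Psi$ are Lipschitz in $t$. A summand with $h_j\le0$ is at its maximum value, so its derivative vanishes whenever it exists. This remains true when $x$ and $\beta$ vary smoothly with $t$. In Dynkin's formula we therefore differentiate only the summands in $J$, and $\cG\Psi$ is understood in this way.

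\begin{prop}\label{prop}
In either setting, suppose that $R>0$ and $M_v\preceq RI$ for all $v\in\cA$. Let $\rho_{vj}=1-c_v(\Delta_v-h_j)$ and
\begin{align*}
P_j&=\sum_{v\in\cA}\rho_{vj}(\Delta_v-h_j)\,u_j(v)^2,\\
Q_j&=\sum_{v\in\cA}\sum_l\kappa_{jl}\Bigl(u_l^\T B_je_v+t^{-1/2}\rho_{vj}u_j(v)\,u_l^\T b_v\Bigr)^2 .
\end{align*}
Then
\[
\cG\Psi\le\sum_{j\in J}e^{-\beta h_j}\Bigl[\frac\beta tP_j+\frac{\phi(\beta R)}{R^2}Q_j\Bigr]+\Gamma ,
\]
where $\Gamma=t^{-1}\sum_{v\in\cA:\,\Delta_v>0}e^{-\beta\Delta_v}$ in setting (I), and $\Gamma=0$ in setting (II).
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:del} with $W=W_v$ and $c=c_v$. The jump of $v$ turns $K$ into $K'$ in setting (I), and into $K^\circ$ in setting (II). Hence
\[
\cG\Psi\le-\beta\sum_{j\in J}e^{-\beta h_j}\dot\lambda_j+\frac1t\sum_{v\in\cA}\bigl(\Psi(K-M_v)-\Psi(K)\bigr)+\Gamma .
\]
Differentiating $H(m)$ gives $t\dot K=\sum_{v\in\cA}\bigl(W_v-\frac12(b_ve_v^\T+e_vb_v^\T)\bigr)$. From the definitions,
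\[
W_vu_j-u_j(v)b_v=\sqrt t\,B_je_v,\qquad b_v^\T u_j=(\Delta_v-h_j)u_j(v).
\]
It follows that
\[
M_vu_j=\sqrt t\,B_je_v+\rho_{vj}u_j(v)b_v,\qquad\sum_{v\in\cA}u_j^\T M_vu_j=t\dot\lambda_j+P_j .
\]
Now bound each $\Psi(K-M_v)-\Psi(K)$ by Lemma~\ref{lem:pert}. The terms $\dot\lambda_j$ cancel, and what remains is the stated bound.
\end{proof}

\end{document}
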